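# Exact training-conditional coverage laws for conformal prediction under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without distribution shift, the coverage of a split conformal set given its calibration data has a Beta law, whatever the continuous score distribution. Under covariate shift with likelihood ratio $v\le B$, rejection sampling retains a distribution-free law but keeps only a fraction $1/B$ of the $m$ calibration points. Weighting keeps all the points and loses the law. We construct a randomized threshold whose coverage has one computable law, at every $m$ and for every conditional score distribution without ties. Its over-coverage is asymptotically minimax, constant included, among all PAC threshold rules. At miscoverage level $\alpha$ the minimax variance is $V_\alpha=\frac14\mathbb E_P(v^2-\lambda^2)^+$, where $\mathbb E_P(v-\lambda)^+=2\alpha$. At finite $m$ we determine, up to universal constants and for every shift, how concentrated an exact coverage law can be. Nontrivial exact rules exist if and only if $v$ is bounded. Finally, we obtain an exact joint law for all levels at once, and show that its optimal effective sample size is of order $m/\mathbb E_Q[v(1+\log_+^2(v/\mathbb E_Qv))]$. The main tool is an asymptotically negligible randomization after which the law of a sum depends only on the first two moments of its terms.

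## 1 Introduction

A conformal prediction set is usually calibrated on a single sample and then used on many test points. Let $S_i=s(X_i,Y_i)$, $i\le m$, be the calibration scores and $\{y:s(x,y)\le\hat\tau\}$ the resulting set. The relevant error is its miscoverage $P_e(\hat\tau)$ with $\hat\tau$ held fixed. If the data are i.i.d. with continuous scores and $\hat\tau$ is the $k$-th largest score, then

$$P_e(\hat\tau)\sim\mathrm{Beta}(k,m+1-k)$$

for every score distribution (Wilks, 1941; Vovk, 2012). Marginal validity, PAC guarantees and the law of the number of errors in a test batch all follow from this identity. We call a rule *exact* if the law of its miscoverage does not depend on the score distribution.

Under covariate shift, test covariates follow $Q_X$ instead of $P_X$, and the standard remedy weights the scores by $v=dQ_X/dP_X$ (Tibshirani et al., 2019). The weighted quantile is not exact, even asymptotically. Pournaderi (2026a) shows that the variance of its coverage depends on how the score tail is coupled with $v$, and that its worst asymptotic value is $\sigma_\alpha^2/m$, where

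$$\sigma_\alpha^2=\alpha^2K^2+(1-2\alpha)\Lambda(\alpha).\tag{1}$$

Here $K^2=\mathbb E_Qv$, and $\Lambda(\alpha)$ integrates $v$ over the $\alpha$-fraction of the test population on which it is largest. That paper proves a lower bound at the smaller scale $\alpha(1-\alpha)K^2$ and asks whether some procedure can avoid the coupling term $\Lambda(\alpha)$.

**A running example.** We borrow the example of Pournaderi (2026a), with $\alpha=\delta=0.05$. The ratio is $20.99$ on a subgroup of source probability $0.0005$, and $0.99$ elsewhere. To ensure $\mathbb P(P_e>\alpha)\le\delta$, rejection sampling over-covers by $1.64/\sqrt m$ to leading order, and the Bernstein-inflated weighted quantile by $1.19/\sqrt m$. The exact rule of this paper over-covers by $0.51/\sqrt m$, and no threshold rule has a better worst case.

**Existing exact constructions.** To our knowledge, the only exact threshold rules available for a general bounded shift use rejection sampling, as in Park et al. (2022). Each point is accepted with probability $v_i/B$, and the Beta law is applied to the roughly $m/B$ survivors. In the comparison of Pournaderi (2026a), this loss of data is what buys an exact tail probability. We show that the loss is unnecessary.

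**Contributions.**

- **An exact law at the minimax variance (Section 3).** For every bounded shift we construct an exact threshold rule with asymptotic variance $V_\alpha/m$, where $\sigma_\alpha^2/4\le V_\alpha\le\sigma_\alpha^2$.
- **Matching lower bounds (Section 4).** No PAC threshold rule, exact or not, improves on this limit in the worst case. Thus the coupling term can be reduced, but not avoided. At finite $m$, the narrowest window $[\alpha-\gamma,\alpha]$ that an exact rule can hit with probability $1-\delta$ has length of order
$$\min\Big\{\alpha,\ \sqrt{V_\alpha\log(1/\delta)/m}+B\log(1/\delta)/m\Big\}.$$
- **All levels at once (Section 5).** The joint law of the coverages at all levels, and of the p-values of any number of test points, can also be made distribution-free. The optimal cost is an $L\log^2L$ norm of $v$. It can be of order $\log^2B$ where rejection sampling pays $B$.

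**Related work.** Robbins (1944) characterized distribution-free tolerance limits for i.i.d. data. Under exchangeability, the universal laws of empirical coverage and of conformal p-values are given by Marques F. (2025) and Gazin, Blanchard and Roquain (2024). Under shift, Gazin (2024) and Pournaderi (2026b) obtain Gaussian process limits that depend on the score distribution. Finite-sample inequalities appear in Pournaderi and Xiang (2026), Wang and Goel (2026) and Pournaderi (2026a). Isaev et al. (2026) prove minimax rates at the scale $K^2$ for specially constructed shifts. Romano and Wolf (2000) give intervals for a bounded mean that are valid in finite samples and asymptotically efficient. Their guarantee is an inequality for one probability, whereas ours is an identity for a whole law.

Several ingredients have precedents. Distinct laws can become equal after convolution with a law whose characteristic function has compact support; this is Khinchin's observation (Feller, 1971, XV.2), and our construction exploits it. Small and large weights are also treated separately in minimax off-policy evaluation (Wang, Agarwal and Dudík, 2017; Ma et al., 2022). We amplify confidence by the median device of Nemirovsky and Yudin (1983). The allocation of noise across frequencies in Section 5 resembles factorization mechanisms in differential privacy (Edmonds, Nikolov and Ullman, 2020).

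## 2 Setting

The score function is fixed. The calibration data $D=(X_i,S_i)_{i\le m}$ are i.i.d. from $P=P_X\times P_{S|X}$, and test points follow $Q=Q_X\times P_{S|X}$, with $Q_X\ll P_X$. Write $v_i=v(X_i)$ and $B=\operatorname{ess\,sup}v$. We assume $B<\infty$ except in Theorem 6(i). The function $v$ and its law under $P$ are known; Remark 4 removes the second requirement.

Let $F_Q$ be the distribution function of the test score, $q_Q$ its quantile function, and $P_e(\tau)=1-F_Q(\tau)$. For $\theta\in(0,1)$,

$$P_e(\tau)>\theta\iff\tau<q_Q(1-\theta).\tag{2}$$

A *model* is any conditional law $P_{S|X}$, and it is *continuous* if $F_Q$ is continuous. As in Pournaderi (2026a), a *threshold rule* is a measurable function $\hat\tau\in[-\infty,\infty]$ of $D$ and independent randomization. It is *$(\alpha,\delta)$-PAC* if $\mathbb P(P_e(\hat\tau)>\alpha)\le\delta$ under every model. It is *exact* if $P_e(\hat\tau)$ has the same law under all continuous models.

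Throughout, $\alpha\in(0,1/2)$, $\delta\in(0,1/4]$, $L=\log(1/\delta)$ and $z=\Phi^{-1}(1-\delta)$. The functional in (1) is

$$\Lambda(a)=\max\{\mathbb E_Q[vg]:\ 0\le g\le1,\ \mathbb E_Qg\le a\}.$$

It is concave, satisfies $\Lambda(a)\ge aK^2$, and is attained by a function $g$ of $v$ with $\mathbb E_Qg=a$. The Fourier transform of a measure $\nu$ is $\hat\nu(\omega)=\int e^{i\omega\cdot y}\nu(dy)$.

## 3 Exact coverage laws without subsampling

**Why two moments suffice.** Fix a threshold $t$ and put $\xi_i=\mathbf 1\{S_i>t\}$, so that $\theta:=P_e(t)=\mathbb E_P[v\xi]$. We let each point contribute a random jump $J$ to a sum. If $\mathbb E[f(J)\mid v,\xi]$ has the form $a(v)+b\,v\xi$, then $\mathbb Ef(J)$ depends on the model only through $\theta$. Rejection sampling achieves this for every $f$.

It is much cheaper to ask for it only when $f$ is quadratic. For a clip level $\lambda>0$, define the *regular jump*

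$$J^\circ=\begin{cases}\lambda\,\xi\cdot\mathrm{Bernoulli}(v/\lambda),&v\le\lambda,\\[2pt] \lambda/2+(\xi-\tfrac12)\,v,&v>\lambda.\end{cases}$$

In both cases,

$$\mathbb E[J^\circ\mid v,\xi]=v\xi-\tfrac12(v-\lambda)^+,\qquad \mathbb E[(J^\circ)^2\mid v,\xi]=\lambda v\xi+\tfrac14\big((v-\lambda)^+\big)^2.\tag{3}$$

We then add to the sum a noise whose characteristic function vanishes outside a short interval. Only the functions $f(j)=e^{i\omega j}$ with small $\omega$ now matter. They are quadratic up to a third-order remainder, and a rare correction jump cancels that remainder identically.

**The functionals.** Let $\lambda\in(0,B)$ solve $\mathbb E_P(v-\lambda)^+=2\alpha$, and set

$$V_\alpha=\tfrac14\mathbb E_P(v^2-\lambda^2)^+=\lambda\alpha+\tfrac14\mathbb E_P\big((v-\lambda)^+\big)^2,\qquad p^*=\tfrac12(1-\lambda/v)^+,$$

with $p^*=0$ where $v=0$. Direct substitution gives

$$\mathbb E_Qp^*=\alpha,\qquad \mathbb E_Q[vp^*(1-p^*)]=V_\alpha.\tag{4}$$

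**Lemma 1.** *We have $\sigma_\alpha^2/4\le\Lambda(\alpha)/4\le V_\alpha\le\sigma_\alpha^2$. The last inequality is strict unless $v$ is $Q$-a.s. constant.*

In the running example $\lambda=0.9$ and $V_\alpha=0.097$. By comparison, $\sigma_\alpha^2=0.24$, and rejection sampling has variance constant $\alpha(1-\alpha)B=1.0$.

**The randomization.** Let $R$ have the Jackson density $\frac3{4\pi}\big(\frac{\sin(r/2)}{r/2}\big)^4$, and let $\tilde R$ have this density multiplied by $1+\sin2r$. For $v>\lambda$, let $Z_v$ have density

$$\frac6{v^2-\lambda^2}\Big[\frac{((v-|y|)^+)^2}{4v}-\frac{((\lambda-|y|)^+)^2}{4\lambda}\Big].$$

Fix a bandwidth $h\ge2B$ and put

$$\varepsilon=\frac{4B^3}{3h^3},\qquad \varepsilon_v=\frac{4v(v^2-\lambda^2)^+}{3h^3}\le\varepsilon.$$

Let $\nu_{v,\xi}$ be the law of the following jump, with all ingredients independent:

$$J=\begin{cases}J^\circ&\text{with probability }1/(1+\varepsilon),\\ \lambda/2+(\xi-\frac12)(h\tilde R+Z_v)&\text{with probability }\varepsilon_v/(1+\varepsilon),\\ 0&\text{otherwise.}\end{cases}$$

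Given pairs $(v_i,\xi_i)$, draw independent $J_i\sim\nu_{v_i,\xi_i}$ and an independent $R$, and set

$$T=hR+\sum_{i=1}^mJ_i.\tag{5}$$

Write $T_\theta$ for this statistic when the covariates come from $P_X$ and the $\xi_i$ are $\mathrm{Bernoulli}(\theta)$ coins independent of them. The law of $T_\theta$ involves no scores and is known.

> **Procedure 1 (exact calibration).** *Inputs:* scores $S_i$, weights $v_i$, bandwidth $h$ and cutoff $c\in\mathbb R$.
>
> 1. Let $H(t)=\mathbb P(T\le c\mid D)$, where $T$ is built from $\xi_i=\mathbf 1\{S_i>t\}$.
> 2. Draw $U\sim\mathrm{Unif}(0,1)$ and return $\hat\tau=\inf\{t\in\mathbb R:H(t)\ge U\}$.

Each value of $H$ is a one-dimensional Fourier integral over $[-2/h,2/h]$. We show below that $H$ is nondecreasing, so $\hat\tau$ can be found by bisection over the ordered scores.

**Theorem 2.** *Let $\hat\tau$ be the output of Procedure 1.*

*(i) The rule is exact. For every $m$, every continuous model and every $\theta\in(0,1)$,*

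$$\mathbb P\big(P_e(\hat\tau)>\theta\big)=\mathbb P(T_\theta\le c).\tag{6}$$

*For arbitrary models, (6) holds with $\le$. In particular, if $c$ is the $\delta$-quantile of $T_\alpha$, the rule is $(\alpha,\delta)$-PAC and fails with probability exactly $\delta$ under every continuous model.*

*(ii) With this $c$ and $h=2Bm^{1/3}$, under every continuous model,*

$$\sqrt m\,\big(\alpha-P_e(\hat\tau)\big)\Rightarrow N\big(z\sqrt{V_\alpha},\,V_\alpha\big).$$

The proof (Appendix A) rests on one Fourier identity, which yields both the invariance of the law and the monotonicity of $H$. For finite $m$, define

$$\gamma_m^\star=\inf\Big\{\gamma>0:\ \text{some exact rule has }\mathbb P\big(\alpha-\gamma\le P_e(\hat\tau)\le\alpha\big)\ge1-\delta\text{ under continuous models}\Big\}.$$

**Corollary 3 (Two-sided control).** *For all $m,\alpha,\delta$ and every bounded shift,*

$$\gamma_m^\star\le600\,\bar\gamma_m,\qquad \bar\gamma_m:=\min\Big\{\alpha,\ \sqrt{\frac{V_\alpha L}m}+\frac{BL}m\Big\}.$$

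The rule that attains this bound is a median of independent runs of Procedure 1.

**Remark 4 (Unknown source distribution).** The proof of Theorem 2(i) works for any $\lambda>0$ and any upper bound $B$ on $v$. Hence validity uses the law of $v$ only through $c$. Suppose we simulate $M$ independent copies of $T_\alpha$ from fresh unlabeled source covariates, and let $c$ be the $k$-th smallest. By (6) and the exchangeability argument of Dwass (1957), $\mathbb P(P_e>\alpha)=k/(M+1)$ under every continuous model. No confidence bounds on tail functionals are needed.

## 4 Lower bounds and sharpness

Our first lower bound applies to all threshold rules. The second uses exactness.

**Theorem 5.** *For every bounded shift there is a continuous model $P_0$ such that every sequence of $(\alpha,\delta)$-PAC threshold rules satisfies*

$$\limsup_{m\to\infty}\mathbb P_{P_0}\Big(\sqrt m\,\big(\alpha-P_e(\hat\tau_m)\big)<x\Big)\le\Phi\big(x/\sqrt{V_\alpha}-z\big)\qquad\text{for all }x>0.$$

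Procedure 1 attains this bound for all $x$ simultaneously. In the minimax sense, an exact law therefore costs nothing to first order.

Together with Lemma 1, this answers the question of Pournaderi (2026a) for the class of rules considered there. The worst-case variance constant cannot fall below $\Lambda(\alpha)/4$, and the weighted quantile is not minimax unless $v$ is $Q$-a.s. constant. The least favourable model does not align the score tail perfectly with the largest weights. It places the score in the tail with conditional probability $p^*<1/2$.

**Theorem 6.** *(i) Let $\hat\tau$ be exact, and allow $B=\infty$. Then $G(\theta)=\mathbb P(P_e(\hat\tau)>\theta)$ agrees on $(0,1)$ with a polynomial that satisfies*

$$|G(\theta+\zeta)|\le\exp\big(2m|\zeta|/B\big),\qquad\theta\in(0,1),\ \zeta\in\mathbb C.\tag{7}$$

*If $B=\infty$, then $P_e(\hat\tau)\in\{0,1\}$ almost surely under every continuous model.*

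*(ii) For all $m,\alpha,\delta$ and every bounded shift, $\gamma_m^\star\ge\bar\gamma_m/600$.*

The proofs are in Appendix B. Inequality (7) limits how fast an exact coverage law can vary. The limit is set by the supremum of $v$, however rare the event on which it is approached.

## 5 Exact laws at all levels

Multiple testing and data-dependent choices of level require more than the law at one level. A *calibration map* is a nondecreasing function $\hat F:\mathbb R\to[0,1]$ computed from $D$ and independent randomization. It defines p-values $1-\hat F(s(x,y))$ and nested sets $\{y:\hat F(s(x,y))\le1-\alpha\}$.

Call the map *exact* if its *profile* $\Psi=\hat F\circ q_Q$ has the same law in $L^2(0,1)$ under all continuous models. Test scores are distributed as $q_Q$ applied to independent uniforms. Exactness therefore fixes the joint law of the coverages at all levels, and of the p-values of any number of test points. These laws can be computed by simulating any one continuous model.

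We measure accuracy by the mean squared distance between the p-value and the oracle p-value $1-F_Q(S)$:

$$\mathcal R(\hat F)=\mathbb E\int_0^1(\Psi(u)-u)^2\,du,\qquad\mathcal R_m^\star=\inf_{\hat F\text{ exact}}\mathcal R(\hat F).$$

Rejection sampling is exact and has risk of order $B/m$. The map $t\mapsto\min\{1,m^{-1}\sum_iv_i\mathbf 1\{S_i\le t\}\}$ has risk at most $K^2/m$, but is not exact in general. With $\log_+=\max(\log,0)$, define

$$\mathcal M=\mathbb E_Q\Big[v\Big(1+\log_+^2\frac v{K^2}\Big)\Big],\qquad\text{so that}\qquad K^2\le\mathcal M\le K^2\Big(1+\log^2\frac B{K^2}\Big)\le B.$$

**Theorem 7.** *There is a universal constant $C$ such that, for every bounded shift,*

$$C^{-1}\mathcal M\le\liminf_{m\to\infty}m\mathcal R_m^\star\le\limsup_{m\to\infty}m\mathcal R_m^\star\le C\mathcal M.$$

For example, let $v=B$ on a subgroup of test probability $1/B$, and let $v$ be constant elsewhere. Then $K^2\le2$, and $\mathcal M\asymp\log^2B$ for large $B$. The effective sample size for exact inference is $m/\log^2B$ rather than $m/B$, and the logarithms cannot be removed.

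The lower bound holds because one covariance must accommodate every possible location of the heavily weighted scores. The upper bound adds just enough noise to hide that location from the second moments, and then applies the following general form of the device of Section 3. The proofs are in Appendix C.

**Lemma 8 (Exact invariance principle).** *For all integers $d,n\ge1$ and all $b>0$, there is a randomized statistic $T=T(J_1,\dots,J_n)\in\mathbb R^d$ with the following properties. Whenever the $J_i\in\mathbb R^d$ are i.i.d. with $|J_i|\le b$:*

*(i) the law of $T$ is determined by $\mathbb EJ_1$ and $\mathbb EJ_1J_1^\top$;*

*(ii) $\mathbb E|T-\sum_iJ_i|^2\le C_d\,b^2n^{2/3}$, where $C_d$ depends only on $d$.*

## 6 Discussion

**What the results enable.** Under a known bounded shift, one can report the whole distribution of the deployed coverage, as in the exchangeable case, without paying the variance of rejection sampling. For instance, the number of errors in a test batch is a binomial mixture with the known mixing law (6).

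**When to use which procedure.** An exact rule has the same variance at every model, so it pays the minimax variance even when the coupling is benign. If only a PAC inequality is wanted, variance-adaptive methods can be narrower at such models. Like rejection sampling, our rules are randomized, and their coins can contribute to the leading variance.

The lower bounds concern a threshold or map shared by all test points. Calibrating separately within strata of $v$ changes the shape of the sets and falls outside this class. We have not tuned the finite-sample constants and report no experiments. The figures in the running example are asymptotic, and by Theorem 6 an exact rule can reach the root-$m$ regime only when $m\gtrsim B^2L/V_\alpha$.

**Open questions.** Theorem 7 lacks a sharp constant and a finite-sample counterpart of Corollary 3. We also do not know whether the exponent $2/3$ in Lemma 8 is optimal.

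## Appendix A. Proofs for Section 3

In the appendices we write $V=V_\alpha$.

*Proof of Lemma 1.* If $0\le g\le1$ and $\mathbb E_Qg\le\alpha$, then

$$\mathbb E_Q[vg]\le\lambda\alpha+\mathbb E_P[v(v-\lambda)^+]=\lambda\alpha+4V-2\lambda\alpha.$$

Hence $\Lambda(\alpha)\le4V$. Since $\alpha K^2\le\Lambda(\alpha)$, we also have $\sigma_\alpha^2\le\Lambda(\alpha)$. By (4),

$$\sigma_\alpha^2\ge\alpha^2K^2+(1-2\alpha)\mathbb E_Q[vp^*]=V+\mathbb E_Q[v(p^*-\alpha)^2].$$

The last term vanishes only if $v=\lambda/(1-2\alpha)$ $Q$-a.s. ∎

*Proof of Theorem 2.*

*Step 1 (the auxiliary variables).* By Fourier inversion, the characteristic function $\varphi$ of $R$ is $3/2$ times the density of a sum of four independent $\mathrm{Unif}[-\frac12,\frac12]$ variables:

$$\varphi(u)=1-\tfrac32u^2+\tfrac34|u|^3\quad(|u|\le1),\qquad\varphi(u)=\tfrac14\big((2-|u|)^+\big)^3\quad(|u|\ge1).$$

Thus $\varphi$ vanishes outside $[-2,2]$, and $\mathbb ER^2=3$. By the symmetry of $R$, the density of $\tilde R$ integrates to one, $\mathbb E\tilde R^2=3$, and

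$$\mathbb E\sin(u\tilde R)=\mathbb E[\sin(2R)\sin(uR)]=\tfrac12[\varphi(2-u)-\varphi(2+u)]=u^3/8,\qquad|u|\le1.$$

Differentiating at zero gives $\mathbb E\tilde R=0$.

The function $((a-|y|)^+)^2/(4a)$ is nondecreasing in $a$. As a function of $y$, it has integral $a^2/6$ and Fourier transform $u^{-2}(1-\sin(au)/(au))$. So $Z_v$ is a well-defined symmetric variable on $[-v,v]$, and

$$\frac v\lambda\sin(\lambda u)-\sin(vu)=\frac{v(v^2-\lambda^2)}6\,u^3\,\mathbb E\cos(uZ_v).$$

Combining the last two displays, for $v>\lambda$ and $|u|\le1/h$,

$$\sin(vu)+\varepsilon_v\,\mathbb E\sin\big(u(h\tilde R+Z_v)\big)=\frac v\lambda\sin(\lambda u).\tag{8}$$

*Step 2 (the key identity).* For all $v\in[0,B]$ and $|\omega|\le2/h$,

$$\hat\nu_{v,1}(\omega)-\hat\nu_{v,0}(\omega)=v\chi(\omega),\qquad\chi(\omega):=\frac{e^{i\lambda\omega}-1}{(1+\varepsilon)\lambda}.\tag{9}$$

For $v\le\lambda$ this is immediate. For $v>\lambda$, the left side is $2ie^{i\lambda\omega/2}/(1+\varepsilon)$ times the left side of (8) at $u=\omega/2$, which gives (9).

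Now let $(v_i,\xi_i)$ be i.i.d. pairs with covariates from $P_X$ and $\mathbb E[v\xi]=\theta$. Since $\varphi(h\omega)=0$ for $|\omega|>2/h$, we have for every real $\omega$

$$\mathbb Ee^{i\omega T}=\varphi(h\omega)\big[\mathbb E_P\hat\nu_{v,0}(\omega)+\theta\chi(\omega)\big]^m.$$

Hence $T$ has the law of $T_\theta$.

*Step 3 (monotonicity).* Fix all weights and all labels other than $\xi_i$, and let $\mu$ be the conditional law of $T-J_i$. Its Fourier transform vanishes outside $[-2/h,2/h]$. By (9) and uniqueness of Fourier transforms,

$$\mu*(\nu_{v_i,1}-\nu_{v_i,0})=\frac{v_i}{(1+\varepsilon)\lambda}\,\mu*(\delta_\lambda-\delta_0),$$

where $\delta_y$ is the point mass at $y$. On $(-\infty,c]$ the right side equals $-v_i\,\mu((c-\lambda,c])/((1+\varepsilon)\lambda)\le0$. So the conditional probability of $\{T\le c\}$ is nonincreasing in each label. It follows that $H$ is a nondecreasing step function, and that $G(\theta):=\mathbb P(T_\theta\le c)$ is nonincreasing.

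*Step 4 (the coverage law).* Let $q=q_Q(1-\theta)$. By (2) and Step 3,

$$\{P_e(\hat\tau)>\theta\}=\{\hat\tau<q\}=\{U\le H(q-)\}.$$

The left limit $H(q-)$ corresponds to the labels $\mathbf 1\{S_i\ge q\}$. By Step 2, $\mathbb EH(q-)=G(Q(S\ge q))$. Finally, $Q(S\ge q)\ge\theta$, with equality under continuous models. Since $T_\alpha$ has a density, its $\delta$-quantile gives $G(\alpha)=\delta$. This proves (i).

*Step 5 (the limit).* By (3) and the choice of $\lambda$, the regular jumps in $T_\theta$ satisfy

$$|J^\circ|\le B,\qquad\mathbb EJ^\circ=\theta-\alpha,\qquad\mathbb E(J^\circ)^2=V+\lambda(\theta-\alpha).\tag{10}$$

Given $(v,\xi)$, a correction jump has mean $\lambda/2$ and second moment at most $(2B^2+3h^2)/4\le h^2$.

With $h=2Bm^{1/3}$ we have $\varepsilon=1/(6m)$. Couple $J_i$ with $J_i^\circ$ so that they agree whenever the first branch is selected. Then

$$\mathbb E\Big|T_\theta-\sum_iJ_i^\circ\Big|\le\sqrt3\,h+m\varepsilon(h+B)=o(\sqrt m).$$

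For $\theta_m=\alpha-x/\sqrt m$, the Lindeberg theorem and (10) give $T_{\theta_m}/\sqrt m\Rightarrow N(-x,V)$. The case $x=0$ shows that $c/\sqrt m\to-z\sqrt V$. By (6),

$$\mathbb P\big(\sqrt m(\alpha-P_e(\hat\tau))<x\big)=G(\theta_m)\to\Phi(x/\sqrt V-z).\qquad∎$$

*Proof of Corollary 3.* Let $k$ be the smallest odd integer at least $8\log(2/\delta)$, so that $k\le14L$. If $m\ge k$, put $n=\lfloor m/k\rfloor\ge m/(28L)$ and $r=9(\sqrt{V/n}+B/n)$. Then

$$2r\le504\big(\sqrt{VL/m}+BL/m\big).$$

If $m<k$ or $2r\ge\alpha$, the exact rule $\hat\tau=\infty$ gives $\gamma_m^\star\le\alpha$, which suffices.

Otherwise, run Procedure 1 on $n$ points with $h=2B$ and $c=\mathbb ET_{\alpha-r}$. Here $\varepsilon=1/6$ and $h^2\mathbb E_P\varepsilon_v\le16BV/(3h)=8V/3$. By the moment computations in Step 5, $\mathbb ET_\theta$ is affine in $\theta$ with slope $6n/7$, and $\operatorname{Var}T_\theta\le4nV+12B^2$ for $\theta\le\alpha$. Chebyshev's inequality bounds both $\mathbb P(T_\alpha\le c)$ and $\mathbb P(T_{\alpha-2r}>c)$ by

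$$\frac{4nV+12B^2}{(6nr/7)^2}\le\frac{12}{(54/7)^2}<\frac14.$$

By (6), these are the probabilities of $\{P_e>\alpha\}$ and $\{P_e\le\alpha-2r\}$.

Take the median of the thresholds from $k$ independent runs on disjoint blocks. Its miscoverage is the median of the $k$ miscoverages, so this rule is exact. By Hoeffding's inequality, it leaves $[\alpha-2r,\alpha]$ with probability at most $2e^{-k/8}\le\delta$. ∎

## Appendix B. Proofs for Section 4

For $0\le\eta\le1/B$, define a model $P_\eta$ as follows. Given $X$, the score is uniform on $(1-\alpha,1)$ with probability $p^*+\eta vp^*(1-p^*)$, and uniform on $(0,1-\alpha)$ otherwise. With $\xi=\mathbf 1\{S>1-\alpha\}$, equation (4) gives

$$\frac{dP_\eta}{dP_0}=1+\eta v(\xi-p^*),\qquad\mathbb E_{P_0}[v(\xi-p^*)]=0,\qquad\mathbb E_{P_0}[v^2(\xi-p^*)^2]=V.\tag{11}$$

The miscoverage under $P_\eta$ satisfies

$$P_e^\eta(1-\alpha+\gamma)=(\alpha+\eta V)(1-\gamma/\alpha),\qquad0\le\gamma\le\alpha.\tag{12}$$

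*Proof of Theorem 5.* For large $m$, put

$$\gamma=x/\sqrt m,\qquad t=1-\alpha+\gamma,\qquad\eta=\frac{\alpha\gamma}{(\alpha-\gamma)V}.$$

By (12), $P_e^\eta(t)=\alpha$, and $P_e^\eta$ is strictly decreasing near $t$. So the PAC property gives $\mathbb P_{P_\eta}(\hat\tau_m<t)\le\delta$.

Let $\mu=x/\sqrt V$, so that $m\eta^2V\to\mu^2$. The variable $v(\xi-p^*)$ is bounded. A Taylor expansion of (11) and the central limit theorem show that the sample log-likelihood ratio converges to $N(-\mu^2/2,\mu^2)$ under $P_0$, and to $N(\mu^2/2,\mu^2)$ under $P_\eta$. The Neyman–Pearson lemma then yields

$$\limsup_m\mathbb P_{P_0}(\hat\tau_m<t)\le\Phi(\mu-z).$$

Under $P_0$, the event $\{\hat\tau_m<t\}$ is the one in the theorem. ∎

*Proof of Theorem 6.*

*Step 1 (growth in the complex plane).* For $p:\mathcal X\to[0,1]$, let the score be uniform on $(0,1)$ with probability $p(X)$, and uniform on $(-1,0)$ otherwise. If $\mathbb E_Qp\in(0,1)$, then (2) and exactness give

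$$G(\mathbb E_Qp)=\mathbb P(\hat\tau<0)=\mathbb E\sum_{\xi\in\{0,1\}^m}\varpi(X_1,\dots,X_m,\xi)\prod_{i=1}^mp(X_i)^{\xi_i}(1-p(X_i))^{1-\xi_i}.\tag{13}$$

Here $\varpi\in[0,1]$ is the probability of $\{\hat\tau<0\}$ given the covariates and the signs of the scores. It does not depend on $p$. Taking $p$ constant shows that $G$ is a polynomial.

Fix $0<b<B$ and let $A=\{v>b\}$, so that $Q(A)\ge bP(A)>0$. Insert $p=\theta+\zeta\mathbf 1_A/Q(A)$ in (13). The two outer expressions are polynomials in $\zeta$ that agree for small real $\zeta$, hence for all complex $\zeta$. Therefore

$$|G(\theta+\zeta)|\le\big(\mathbb E_P[|p|+|1-p|]\big)^m\le(1+2|\zeta|/b)^m.$$

Letting $b\uparrow B$ proves (7). If $B=\infty$, then $G$ is a bounded polynomial and hence constant, so $P_e(\hat\tau)$ has no mass in $(0,1)$. This proves (i).

*Step 2 (the linear term).* Suppose an exact rule has $\mathbb P(\alpha-\gamma\le P_e\le\alpha)\ge1-\delta$. We may assume $\gamma<\alpha/2$. Put $f(w)=G(\alpha+\gamma w)$ and $\kappa=2m\gamma/B$. By (7) and the continuity of $G$,

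$$|f(w)|\le e^{\kappa|w|}\ \text{ on }\mathbb C,\qquad0\le f\le\delta\ \text{ on }[0,2],\qquad f(-1)\ge3/4.$$

Let $n=\lfloor L/\log4\rfloor\ge1$, and suppose that $\kappa\le n/(32e)$. By Cauchy's estimate, the $k$-th Taylor coefficient of $f$ is at most $(e\kappa/k)^k$ in modulus. On $|w|\le2$, the Taylor polynomial $\Pi$ of degree $n-1$ therefore differs from $f$ by at most $\varrho=\sum_{k\ge n}16^{-k}$.

Chebyshev's extremal inequality for polynomials gives $|\Pi(-1)|\le(2+\sqrt3)^{n-1}\max_{[0,2]}|\Pi|$. Hence

$$f(-1)\le4^{n-1}(\delta+\varrho)+\varrho\le\tfrac14+\tfrac2{15}<\tfrac34,$$

a contradiction. So $\kappa>n/(32e)$. Since $n\ge L/(2\log4)$, we obtain

$$\gamma\ge\frac{BL}{500m}.\tag{14}$$

*Step 3 (the variance term).* If $\gamma>V/(2B)$, then (14) gives $\gamma^2\ge VL/(1000m)$.

Otherwise let $\eta=2\gamma/V\le1/B$ and $t=1-\alpha+\gamma$. By (12), $P_e^0(t)=\alpha-\gamma$ and $P_e^\eta(t)>\alpha$. So the event $\{\hat\tau>t\}$ has probability at most $\delta$ under $P_0$, and at least $1-\delta$ under $P_\eta$. By Cauchy–Schwarz and (11),

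$$\sqrt\delta\le(1-\delta)^2\le\delta(1+\eta^2V)^m\le\delta\exp(4m\gamma^2/V),$$

so $\gamma^2\ge VL/(8m)$.

In both cases $\sqrt{VL/m}\le32\gamma$. With (14), this gives $\bar\gamma_m\le532\gamma$. ∎

## Appendix C. Proofs for Section 5

*Proof of Lemma 8.* By scaling, take $b=1$, and let $h=n^{1/3}$. Fix a real Schwartz function $\psi$ on $\mathbb R^d$ whose Fourier transform equals one on $[-2,2]^d$. Let $\rho$ be the probability density proportional to $(1+|y|)^{-d-3}$. Write $\psi_h=h^{-d}\psi(\cdot/h)$, and define $\rho_h$ likewise. For $|j|\le1$ set

$$r_j(y)=\psi_h(y-j)-\psi_h(y)+j\cdot\nabla\psi_h(y)-\tfrac12j^\top\nabla^2\psi_h(y)\,j.$$

Taylor's theorem and the rapid decay of $\psi$ give $|r_j|\le\varepsilon\rho_h$, where $\varepsilon=A_d/h^3=A_d/n$ and $A_d$ depends only on $d$. On the cube $[-2/h,2/h]^d$,

$$\hat r_j(\omega)=e^{i\omega\cdot j}-1-i\omega\cdot j+\tfrac12(\omega\cdot j)^2.$$

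In particular $\int r_j=0$. Hence

$$\nu_j=\frac{\delta_j+(\varepsilon\rho_h-r_j)\,dy}{1+\varepsilon}$$

is a probability measure. On the same cube,

$$(1+\varepsilon)\hat\nu_j(\omega)=1+i\omega\cdot j-\tfrac12(\omega\cdot j)^2+\varepsilon\hat\rho_h(\omega).$$

Draw $J_i'\sim\nu_{J_i}$ independently. With independent Jackson variables $R_1,\dots,R_d$, set

$$T=h(R_1,\dots,R_d)+\sum_iJ_i'.$$

The characteristic function of $T$ vanishes off the cube. On the cube it depends only on $\mathbb EJ_1$ and $\mathbb EJ_1J_1^\top$. This proves (i).

The absolutely continuous part of $\nu_j$ has density at most $2\varepsilon\rho_h$. So the i.i.d. differences $\Delta_i=J_i'-J_i$ satisfy $\mathbb E|\Delta_i|^k\le C_d\,\varepsilon h^k$ for $k=1,2$. Since $n\varepsilon=A_d$,

$$\mathbb E\Big|\sum_i\Delta_i\Big|^2\le n\mathbb E|\Delta_1|^2+(n\mathbb E|\Delta_1|)^2\le C_d'h^2.$$

The Jackson noise contributes $3dh^2$, and (ii) follows. ∎

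*Proof of the upper bound in Theorem 7.* Fix an integer $d\ge B$. Constants $C$ are universal, while $O(\cdot)$ and $o(\cdot)$ terms may depend on the shift and on $d$. Unmarked norms of functions are in $L^2(0,1)$.

*Step 1 (a pilot).* Apply rejection sampling to the first $\lfloor m/2\rfloor$ points. This yields $N\sim\mathrm{Bin}(\lfloor m/2\rfloor,1/B)$ i.i.d. scores from $F_Q$, and

$$\mathbb E(N+1)^{-1}\le2B/m,\qquad\mathbb E(N+1)^{-2}\le8B^2/m^2.$$

Let $\iota(s)$ be the number of accepted scores at most $s$. Given $N$, the masses $w_j=Q(\iota(S)=j)$, $0\le j\le N$, are $\mathrm{Dirichlet}(1,\dots,1)$ under every continuous model.

Let $\Gamma$ be the distribution function on $[0,1]$ with density $(N+1)w_j$ on $[\frac j{N+1},\frac{j+1}{N+1})$. Expand it as

$$\Gamma(u)=u+\sum_{k\ge1}\frac{2\beta_k}{\pi k}\sin\pi ku,\qquad\beta_k=\int\cos(\pi ku)\,d\Gamma(u).$$

For each of the remaining $n=\lceil m/2\rceil$ points, put $U_i=(\iota(S_i)+U_i')/(N+1)$, with independent uniforms $U_i'$. Given the pilot, $\mathbb E[v_if(U_i)]=\int f\,d\Gamma$ for every bounded $f$.

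We need two moments of linear forms $\Xi=\sum_ja_jw_j$ with $\sum_ja_j=0$. Write $w$ as a vector of i.i.d. exponentials divided by their sum, which is independent of $w$. This gives

$$\mathbb E[\Xi^2\mid N]=\frac{\sum_ja_j^2}{(N+1)(N+2)},\qquad\mathbb E[\Xi^4\mid N]\le9\,\mathbb E[\Xi^2\mid N]^2.\tag{15}$$

Each $\beta_k$ is such a form, with $|a_j|\le1$. Thus $\mathbb E[\beta_k^2\mid N]\le1/(N+1)$ and $\mathbb E\beta_k^4=O(m^{-2})$.

*Step 2 (a matrix inequality).* Let $\phi(u)=(\cos\pi ku)_{1\le k\le d}$. For $j\ge0$, let $\phi^j(u)$ keep the coordinates $2^j\le k<2^{j+1}$ and set the others to zero. Let $\ell=\ell(v)$ be the smallest nonnegative integer with $2^{\ell/2}\ge v/K^2$. For $a\in\mathbb R^d$, Cauchy–Schwarz gives

$$\Big(\sum_{j<\ell}a\cdot\phi^j\Big)^2\le\ell\sum_{k<2^\ell}ka_k^2,\qquad\Big(\sum_{j\ge\ell}a\cdot\phi^j\Big)^2\le4\cdot2^{-\ell/2}\sum_{j\ge0}2^{j/2}(a\cdot\phi^j)^2.$$

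Therefore the matrix

$$\Sigma(v,u)=\mathbf A(v)+v\,\mathbf C(u)-v^2\phi(u)\phi(u)^\top$$

is positive semidefinite, where

$$\mathbf A(v)=2v^2\ell\operatorname{diag}\big(k\mathbf 1\{k<2^\ell\}\big)_{k\le d},\qquad\mathbf C(u)=8K^2\sum_{j\ge0}2^{j/2}\phi^j(u)\phi^j(u)^\top.$$

Moreover,

$$\sum_k\frac{\mathbb E_P\mathbf A_{kk}(v)}{k^2}\le2\,\mathbb E_Q[v\ell^2]\le C\mathcal M,\qquad\sum_k\frac{\mathbf C_{kk}(u)}{k^2}\le32K^2.\tag{16}$$

*Step 3 (an exact map).* With independent vectors $\epsilon_i$ of i.i.d. random signs, let

$$J_i=v_i\phi(U_i)+\Sigma(v_i,U_i)^{1/2}\epsilon_i.$$

Given the pilot, these vectors are i.i.d. and bounded by a constant depending only on $B$ and $d$. Their conditional moments are

$$\mathbb EJ_i=(\beta_k)_{k\le d},\qquad\mathbb EJ_iJ_i^\top=\mathbb E_P\mathbf A(v)+\int\mathbf C\,d\Gamma.$$

Both are functions of $(N,w)$ alone. If $T$ is the statistic of Lemma 8, the joint law of $(N,w,T)$ is thus the same under all continuous models.

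Let $\tilde\beta_k$ be $T_k/n$ clipped to $[-\frac1{2d},\frac1{2d}]$, and define

$$\tilde\Gamma(u)=u+\sum_{k\le d}\frac{2\tilde\beta_k}{\pi k}\sin\pi ku,\qquad\hat F(s)=\tilde\Gamma\Big(\frac{\iota(s)}{N+1}\Big).$$

Since $0\le\tilde\Gamma'\le2$, $\tilde\Gamma(0)=0$ and $\tilde\Gamma(1)=1$, this is a calibration map. Its profile equals $\tilde\Gamma(\frac j{N+1})$ between $\Gamma(\frac j{N+1})$ and $\Gamma(\frac{j+1}{N+1})$. The profile is therefore a function of $(N,w,T)$, and $\hat F$ is exact.

*Step 4 (the risk).* Write $\tilde\Gamma-\Gamma=e_1+e_2$, where $e_1$ collects the frequencies $k\le d$. We have $|\Psi\circ\Gamma-\tilde\Gamma|\le2/(N+1)$ almost everywhere. A change of variables gives

$$\mathcal R(\hat F)\le3\,\mathbb E\!\int e_1^2\,d\Gamma+3\,\mathbb E\!\int e_2^2\,d\Gamma+O(m^{-2}).$$

For each $u$, $e_2(u)$ is a linear form as in (15), and $\mathbb E[\Gamma'(u)^2\mid N]\le2$. By Cauchy–Schwarz,

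$$\mathbb E\Big[\int e_2^2\,d\Gamma\Bigm|N\Big]\le3\sqrt2\,\mathbb E\big[\|e_2\|^2\mid N\big]\le\frac{6\sqrt2}{\pi^2}\sum_{k>d}\frac1{k^2(N+1)}\le\frac1{d(N+1)}.$$

The expectation of the right side is at most $2/m\le2\mathcal M/m$.

For $e_1$, integration by parts and $\|e_1'\|\le\pi d\|e_1\|$ give

$$\int e_1^2\,d\Gamma\le\big(1+2\pi d\,\|\Gamma-\mathrm{id}\|_\infty\big)\|e_1\|^2.$$

The clipping satisfies

$$|\tilde\beta_k-\beta_k|\le|T_k/n-\beta_k|+\big(|\beta_k|-\tfrac1{2d}\big)^+\le|T_k/n-\beta_k|+d\beta_k^2.$$

So (16) and Lemma 8(ii) yield

$$\mathbb E\big[\|e_1\|^2\mid\text{pilot}\big]\le\frac{C\mathcal M+o(1)}m+Cd^2\sum_{k\le d}\beta_k^4,$$

with a deterministic $o(1)$. Finally, $\|\Gamma-\mathrm{id}\|_\infty$ is at most one, and it tends to zero in probability by the Glivenko–Cantelli theorem. Hence $\mathbb E\int e_1^2\,d\Gamma\le(C\mathcal M+o(1))/m$. ∎

*Proof of the lower bound in Theorem 7.* Let $\hat F$ be exact, with risk $\mathcal R$. The mean profile $\bar\Psi=\mathbb E\Psi$ does not depend on the continuous model. With $e=\bar\Psi-\mathrm{id}$,

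$$\mathcal R=\|e\|^2+\mathbb E\|\Psi-\bar\Psi\|^2.$$

*Step 1 (test functions).* Put $n_{-1}=1$ and $n_r=2^{2^r}$ for $r\ge0$. For $s\in[0,1]$ let

$$f_{r,s}(t)=\sum_{n_{r-1}\le k<n_r}\frac{\cos2\pi k(t-s)}k.$$

The frequency blocks are disjoint. Bessel's inequality therefore gives $\sum_r\int_0^1\langle f_{r,s}',y\rangle^2\,ds\le\pi^2\|y\|^2$ for every $y\in L^2(0,1)$. Hence

$$\pi^2\mathcal R\ge\sum_{r\ge0}\int_0^1\operatorname{Var}\langle f_{r,s}',\Psi\rangle\,ds.\tag{17}$$

By exactness, each variance in (17) may be evaluated under a different model.

*Step 2 (a model for each test function).* Fix $r$ and $s$, and write $f=f_{r,s}$, $a=1/(2n_r)$ and $\Lambda=\Lambda(a)$. The Fejér kernel

$$\mathcal K(t)=1+2\sum_{1\le k<2n_r}\Big(1-\frac k{2n_r}\Big)\cos2\pi k(t-s)$$

is a probability density on $[0,1]$ bounded by $1/a$. Put $p_0=(\mathcal K+1)/2$ and $\zeta=(\mathcal K-1)/2$. Then $|\zeta|\le p_0\le1/a$ and $\int\zeta=0$. Also,

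$$\int f\zeta\ge\frac14\sum_{n_{r-1}\le k<n_r}\frac1k\ge\frac14\log\frac{n_r}{n_{r-1}}\ge\frac{2^r}{12}.$$

Choose $0\le g\le1$ with $\mathbb E_Qg=a$ and $\mathbb E_Q[vg]=\Lambda$. For $0\le\eta\le1/(2B)$, give the score the conditional density

$$g(x)\big[p_0(t)+\eta v(x)\zeta(t)\big]+(1-g(x))\,\frac{1-ap_0(t)}{1-a},\qquad t\in[0,1].$$

The test distribution function $F_\eta$ has derivative $1+\eta\Lambda\zeta\ge3/4$. So it is a smooth diffeomorphism of $[0,1]$, and $F_0=\mathrm{id}$. For one calibration point, the $\chi^2$-divergence of model $\eta$ from model $0$ is at most

$$\eta^2\,\mathbb E_P[v^2g]\int\zeta^2/p_0\le\eta^2\Lambda.$$

*Step 3 (an information bound).* Consider the statistic $\Xi=\int_0^1f'\hat F\,dt$. Under model $\eta$ we have $\hat F=\Psi\circ F_\eta$ on $(0,1)$. A change of variables gives

$$\mathbb E_\eta\Xi=\int f'F_\eta+\int e\cdot(f\circ F_\eta^{-1})'.$$

Integration by parts gives $\int f'(F_\eta-F_0)=-\eta\Lambda\int f\zeta$. By smoothness, $\|(f\circ F_\eta^{-1})'-f'\|_\infty\le C_r\eta$, where $C_r$ depends only on $r$ and $B$. Therefore

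$$|\mathbb E_\eta\Xi-\mathbb E_0\Xi|\ge\eta\big(2^r\Lambda/12-C_r\sqrt{\mathcal R}\big).$$

By Cauchy–Schwarz, the square of the left side is at most $\operatorname{Var}_0(\Xi)\,[(1+\eta^2\Lambda)^m-1]$. Under model $0$ we have $\Xi=\langle f',\Psi\rangle$. Letting $\eta\to0$ yields

$$m\operatorname{Var}\langle f_{r,s}',\Psi\rangle\ge\frac1\Lambda\Big[\big(2^r\Lambda/12-C_r\sqrt{\mathcal R}\big)^+\Big]^2.\tag{18}$$

*Step 4 (summation).* Take exact maps along a subsequence on which $m\mathcal R\to\liminf_mm\mathcal R_m^\star$. This limit is finite by the upper bound, so $\mathcal R\to0$. Insert (18) in (17) for finitely many $r$, pass to the limit, and then let the number of terms grow. By concavity $\Lambda(1/(2n_r))\ge\Lambda(1/n_r)/2$, so

$$\liminf_mm\mathcal R_m^\star\ge\frac1{288\pi^2}\sum_{r\ge0}4^r\Lambda(1/n_r).$$

The term $r=0$ of the sum is at least $K^2/2$. Markov's inequality gives $Q(v>K^2n_r)\le1/n_r$, so the sum is also at least

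$$\mathbb E_Q\Big[v\sum_{r\ge0}4^r\mathbf 1\{v>K^2n_r\}\Big]\ge\frac14\,\mathbb E_Q\Big[v\log_2^2\Big(\frac v{K^2}\Big)\mathbf 1\{v>2K^2\}\Big].$$

Since $\mathcal M\le2K^2+\mathbb E_Q[v\log_2^2(v/K^2)\mathbf 1\{v>2K^2\}]$, the sum is at least $\mathcal M/8$. ∎
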